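# The Price of Agnostic Recovery from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batman, Impagliazzo, Murray and Paturi [1] proposed finding the best small-support fit to a distribution on $n$-bit strings from corrupted samples, with no assumption on the true support. We show how far this goal can be reached when bits are flipped independently with a fixed, known probability $0<\nu<1/2$. Suppose the error must be at most $\alpha$ times that of the best fit by $k$ strings, plus $\delta\le 1/10$. For $n\ge 19k$ and $\alpha$ up to a small constant times $\sqrt k$, we prove that $\exp(\Omega((k/\alpha^2)^{1/3}))$ samples are necessary. For $\alpha\ge5$ and unrestricted running time, $(n/\delta^2)\,k^{O(1+(k/\alpha^2)^{1/3})}$ samples suffice. Thus the best factor attainable with polynomially many samples is $\sqrt k$, up to logarithmic factors. For any fixed $\gamma>0$, we attain the factor $O(\sqrt k\,(k/\delta)^\gamma)$ in polynomial time. We also bound the factor for algorithms that output only a list, which may have more than $k$ strings.

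**Keywords:** Population Recovery, Heavy Hitters, Agnostic Learning, Sample Complexity.

## 1 Introduction

Imagine that you maintain a program with many on/off settings, and that you can afford to test $k$ configurations before each release. Your users report their settings, but for privacy every reported bit is flipped with some probability. You would like to choose $k$ configurations that cover almost everybody. If only $k$ configurations are in use, known algorithms will find them. More likely, $k$ configurations account for 99% of the users, and the remaining users do unpredictable things. You do not need to learn anything about that last one percent. How much can it interfere with learning about the rest?

Learning a distribution on strings from lossy or noisy samples is called *population recovery* [5,12]. The first algorithms for noisy samples assumed a small support. Batman et al. [1] dropped this assumption and showed how to enumerate the heavy hitters of an arbitrary distribution. Their motivation was agnostic learning: they wanted a good small-support description of a distribution that may not have an exact one. They did not ask how close to the best description an algorithm can come.

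We answer that question. For lossy samples, one can match the best description. For noisy samples, one must lose a factor of about $\sqrt k$. A tail of mass only $\mathrm{polylog}(k)/\sqrt k$ can make half of the population appear, to polynomially many samples, to sit on a different string. We also show that no tail can do substantially more damage.

### 1.1 Problem Definitions and Statements of Results

**Underlying distribution.** The distribution $D$ on $\{0,1\}^n$ is arbitrary. For $k\ge2$, let $\mathrm{opt}_k(D)$ be the mass outside its $k$ most probable strings. This is also the statistical distance $\mathrm{TV}(H,D)=\frac12\|H-D\|_1$ to the nearest distribution $H$ supported on at most $k$ strings.

**Error model.** A noisy sample is obtained by drawing $x$ from $D$ and flipping each bit independently with a known probability $\nu\in(0,1/2)$. We write $\rho=1-2\nu$. All implicit constants may depend on $\nu$, and on $\gamma$ where it appears. Running times count arithmetic operations, and $\log$ is to base 2.

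**Goal.** Let $\alpha\ge1$ and $0<\delta\le1/10$. For every $D$, an algorithm must succeed with probability at least $2/3$.

- In the *fitting* problem, it outputs a distribution $H$ on at most $k$ strings with $\mathrm{TV}(H,D)\le\alpha\,\mathrm{opt}_k(D)+\delta$.
- In the *covering* problem, it outputs a list $L$ of at most $\ell$ strings, where $\ell\ge k$, such that the mass of $D$ outside $L$ is at most $\alpha\,\mathrm{opt}_k(D)+\delta$.

Covering, like enumeration in [1], asks for no probabilities. The support of a fit is a cover with $\ell=k$.

Our main result is the following lower bound.

**Theorem 1.** *There is a constant $c_0=c_0(\nu)>0$ with the following property. If $2\le k\le\ell$, $n\ge19\ell$ and $1\le\alpha\le c_0k/\sqrt\ell$, then covering requires*
$$\exp\left(\Omega\left(\left(\frac{k^2}{\alpha^2\ell}\right)^{1/3}\right)\right)$$
*samples. With $\ell=k$, the same bound holds for fitting, even if $H$ may have any support. It also holds, with $\ell=k$, for estimating the single probability $D(0^n)$ to within $\alpha\,\mathrm{opt}_k(D)+\delta$.*

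Two upper bounds show that Theorem 1 is close to the truth.

**Theorem 2.** *For every $\alpha\ge5$, fitting is possible with $(n/\delta^2)\,k^{O(1+(k/\alpha^2)^{1/3})}$ samples and unrestricted running time.*

**Theorem 3.** *For every fixed $0<\gamma\le1$, the following problems can be solved in time polynomial in $n$, $k$ and $1/\delta$:*

1. *covering with $\alpha=1+4k/\sqrt\ell$, for any $\ell\ge2k(k/\delta)^\gamma$;*
2. *fitting with $\alpha=O(\sqrt k\,(k/\delta)^\gamma)$.*

To compare the bounds, let $n$ and $1/\delta$ be polynomial in $k$, with $n\ge19\ell$ (and $\ell=k$ for fitting).

1. With polynomially many samples, the best factor for fitting lies between $\Omega(\sqrt k/\log^{3/2}k)$ and $O(\sqrt k)$.
2. For $\alpha=k^a$ with fixed $0<a<1/2$, fitting has sample complexity $\exp(k^{(1-2a)/3+o(1)})$. For fixed $a>1/2$, it takes polynomial time.
3. Covering with a constant factor and polynomially many samples needs a list of size $\Omega(k^2/\log^3k)$. A list of size $2k^2$ can be found in polynomial time.

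We do not know whether the factor $(k/\delta)^\gamma$ in Theorem 3 can be removed.

### 1.2 State-of-the-Art

For lossy samples with a constant erasure probability, Moitra and Saks [7] estimate all the probabilities of an arbitrary distribution in polynomial time. Running their algorithm to accuracy $\delta/(4k)$ solves both of our problems with $\alpha=1$.

For noisy samples and support size at most $k$, the algorithms of Wigderson and Yehudayoff [12] and of Lovett and Zhang [6] take quasi-polynomial time, and that of De, Saks and Tang [4] takes polynomial time. The last result implies that noise shrinks the distance between two such distributions by a factor of at most $k^{C(\nu)}$. A minimum-distance estimator therefore fits with $\alpha=k^{O(C(\nu))}$, where $C(\nu)$ grows without bound as $\nu\to1/2$. To our knowledge, this was the best factor available with polynomially many samples.

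For arbitrary distributions, [1] enumerates the $\epsilon$-heavy hitters in time $\mathrm{poly}(n)(1/\epsilon)^{O(\log\log1/\epsilon)}$. De, O'Donnell and Servedio [3] and Polyanskiy, Suresh and Wu [9] show that, for large $n$, estimating a probability to within $\epsilon$ takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$ samples. These are the closest earlier lower bounds. They do not compare the error with $\mathrm{opt}_k$, and we know of no earlier lower bound on $\alpha$ that grows with $k$. Theorem 1 shows that, for $n=19k$, estimation needs $\exp(\Omega(n^{1/3}))$ samples even when the error may be a constant multiple of $\mathrm{opt}_k$.

We borrow several ideas. Filtering out distant strings is due to [6], attenuated conjunctions appear in [4], and isolating strings by repeated halving is central to [12]. Branch-and-prune is used as in [1,5]. Obtaining indistinguishable distributions by duality and extremal polynomials is the method of [1,3,9]. Our main new tool for the upper bounds is an interpolation lemma, which extends any bounded function on $k$ strings to an easily estimated function bounded by $O(\sqrt k)$ on the whole cube.

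Sections 2 and 3 prove the upper bounds. Section 4 proves Theorem 1 and can be read on its own.

## 2 Test Functions

Our algorithms use the samples only to estimate expectations $\mathbf E_Df$. Say that $f:\{0,1\}^n\to\mathbb R$ has *cost* at most $M$ if some randomized procedure turns a noisy copy of $x$ into a number $Z$ such that, for every $x$,
$$\mathbf E[Z\mid x]=f(x),\qquad \mathbf E[Z^2\mid x]\le M^2.$$
If each $f_j$ has cost at most $M$, then $\sum_jw_jf_j$ has cost at most $M\sum_j|w_j|$. By taking a median of means, $O(M^2\xi^{-2}\log(1/\zeta))$ samples estimate $\mathbf E_Df$ to within $\xi$ with failure probability $\zeta$.

We use two kinds of functions.

- A *product* is a function $\psi(x)=\prod_i\psi_i(x_i)$, where $\psi_i$ equals $1$ on one bit and $1-\omega_i\in[0,1]$ on the other. Its *energy* is $\sum_i\omega_i^2$.
- A *filter* is a function $\phi(x)=\mathbf P[z\in E]$, where $E\subseteq\{0,1\}^n$ and $z$ is obtained by flipping each bit of $x$ independently with probability $\frac12-\frac\rho4$. The constant $1$ is a filter.

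A filter uses more noise than the samples contain. This slack allows us to multiply it by a product.

**Lemma 1.** *If $\phi$ is a filter and $\psi$ is a product of energy $t$, then $\phi\psi$ has cost at most $\exp(8t/\rho^4)$.*

*Proof.* For $h:\{0,1\}\to\mathbb R$, let
$$h^\sharp(y)=\frac{(1-\nu)h(y)-\nu h(1-y)}{\rho}.$$
If $y$ is a noisy copy of a bit $x$, then $\mathbf E\,h^\sharp(y)=h(x)$.

Fix a position $i$. For $b\in\{0,1\}$, put $h_b(x_i)=\psi_i(x_i)\,\mathbf P[z_i=b\mid x_i]$, with $z$ as in the definition of a filter. Given the observed bit $y_i$, let $S_i=|h_0^\sharp(y_i)|+|h_1^\sharp(y_i)|$. Choose $b_i$ with probability $|h_{b_i}^\sharp(y_i)|/S_i$ (arbitrarily if $S_i=0$), and put $w_i=S_i\,\mathrm{sign}(h^\sharp_{b_i}(y_i))$. Writing $[\cdot]$ for an indicator, we have
$$\mathbf E\big[\,w_i\,[b_i=b]\ \big|\ x_i\big]=h_b(x_i).$$
The positions are independent given $x$, so $Z=[(b_1,\dots,b_n)\in E]\prod_iw_i$ has mean $\phi(x)\psi(x)$.

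It remains to show that $\mathbf E[S_i^2\mid x_i]\le1+16\omega_i^2/\rho^4$. When $\omega_i=0$, each $h_b^\sharp(y_i)$ is $1/4$ or $3/4$. In general it differs from that value by at most $\omega_i/\rho$. So if $\omega_i\le\rho/4$, both terms are nonnegative and $S_i=\psi_i^\sharp(y_i)$. This variable has mean in $[0,1]$ and its two values differ by $\omega_i/\rho$, so its second moment is at most $1+\omega_i^2/\rho^2$. If $\omega_i>\rho/4$, we use $S_i\le1/\rho$, which gives $S_i^2\le16\omega_i^2/\rho^4$. ∎

Let $F$ be a nonempty set of at most $K$ strings, where $K\ge4$. For $c\in F$, let $\phi_c$ be the filter whose set $E$ consists of the strings whose nearest point in $F$ is $c$, with ties broken by a fixed order. Then $\sum_c\phi_c=1$.

**Lemma 2.** *Let $d=\lceil32\rho^{-2}\ln K\rceil$. For $x\in F$, the sum of $\phi_c(x)$ over all $c\in F$ at Hamming distance more than $d$ from $x$ is at most $K^{-3}$.*

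*Proof.* For $z$ to be assigned to $c$, at least half of the positions where $x$ and $c$ differ must be flipped. By Hoeffding's bound, this has probability at most $e^{-\rho^2d/8}\le K^{-4}$. ∎

The next lemma lowers the cost of a product with large energy. Lemma 1 alone would give the exponent $\lambda^2t$ in place of $\lambda^{2/3}t$.

**Lemma 3.** *Let $\lambda,t\ge1$ and*
$$\psi(x)=h(x)\exp\Big(-\lambda\sum_i\theta_i[x_i=b_i]\Big),\tag{1}$$
*where $\theta_i\ge0$, $\sum_i\theta_i^2\le t$, and $h$ is a conjunction of at most $t$ literals on positions with $\theta_i=0$. For every filter $\phi$, some function of cost $\exp(O(\lambda^{2/3}t))$ is within $2e^{-t}$ of $\phi\psi$ everywhere.*

*Proof.* We use the approximation of monomials of Newman and Rivlin [8], in the form given in [10]. Let $N=\lceil\lambda^{4/3}t\rceil$, and let $X$ be a sum of $N$ independent random signs. Since $\cos^N\vartheta=\mathbf E\cos(X\vartheta)$, we have $u^N=\mathbf E\,C_{|X|}(u)$, where $C_j$ is the Chebyshev polynomial of degree $j$.

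Drop the terms with $|X|>T=\sqrt{2Nt}$. By Hoeffding's bound, the resulting polynomial is within $2e^{-t}$ of $u^N$ on $[0,1]$. Its degree is at most $T\le2\lambda^{2/3}t$. By the recurrence $C_{j+1}=2uC_j-C_{j-1}$, the absolute values of its coefficients sum to at most $3^T$.

Now take $u=\exp(-(\lambda/N)\sum_i\theta_i[x_i=b_i])$, so that $\psi=hu^N$. For $j\le T$, the product $hu^j$ has energy at most $t+(\lambda T/N)^2t\le3\lambda^{2/3}t$. Apply Lemma 1 to each $\phi hu^j$. ∎

## 3 Fitting and Covering Algorithms

### 3.1 Bounded Interpolation

To estimate $D$ on a set $A$, we want functions $f_a$, for $a\in A$, that equal $1$ at $a$ and vanish on the rest of $A$. Mass at a string $x\notin A$ then contributes error in proportion to $\sum_a|f_a(x)|$, so we must keep this sum small everywhere. We first do so when $A$ lies in a small ball.

**Lemma 4.** *Let $A$ be a set of $m\ge1$ strings within distance $d\ge1$ of a string $c$. Let $\lambda\ge1$ and $J=5(d+\log m)$. There are functions $f_a$, for $a\in A$, with the following properties.*

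1. *$f_a(x)=[x=a]$ for all $x\in A$.*
2. *$\sum_a|f_a(x)|\le1+\sqrt m/\lambda$ for all $x\in\{0,1\}^n$.*
3. *Each $f_a$ is a linear combination of at most $m2^J$ functions of the form (1) with $t=15J$. The coefficients have absolute value at most $m$.*
4. *If $0<\gamma<1$ and $\lambda$ exceeds a constant depending only on $\gamma$, then $\sum_a|f_a(x)|\le m^\gamma(1+\gamma)^J$ for all $x$ within distance $d$ of $c$.*

*Proof.* The recursion resembles the inductive proof of Sauer's lemma [11], with a damping factor added.

**The tree.** Each node $v$ has a nonempty set $A_v\subseteq A$ and a set $I_v$ of unread positions. The root has $A$ and all $n$ positions. A node with $I_v=\emptyset$ is a leaf.

Every other node reads a position $i\in I_v$, chosen below. Let $b$ be the *minority bit*, the less frequent value at position $i$ in $A_v$, with ties broken arbitrarily. Let $p\le1/2$ be its frequency, and put $r=e^{-6\lambda\sqrt p}$. The children have unread positions $I_v\setminus\{i\}$.

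- The *soft* child keeps all of $A_v$. Its edge is labeled with the function $r^{[x_i=b]}$.
- The *hard* child exists if $p>0$, and keeps the strings with $a_i=b$. Its edge is labeled with $[x_i=b]$.

A path has at most $\log m$ hard edges.

**Choosing the position.** Let $d_v(a)$ be the number of positions in $I_v$ where $a$ differs from $c$, and let $\Phi_v=\sum_{a\in A_v}2^{d_v(a)}$. For $i\in I_v$, let $q_i$ be the probability that $a_i\ne c_i$ when $a$ is uniform in $A_v$. Let $\tilde q_i$ be the same probability when $a$ has weight proportional to $2^{d_v(a)}$.

The sums $\sum_iq_i$ and $\sum_i\tilde q_i$ are the means of $d_v$ under these two distributions. The second mean is at least the first, because the weights increase with $d_v$. We may therefore read a position with $\tilde q_i\ge q_i$. Write $q$ for this $q_i$, and note that $p\le q$.

At either child, the potential is at most $\Phi_v(1-\tilde q_i/2)\le\Phi_ve^{-q/2}$. It starts at most $m2^d$ and never falls below $1$. Hence, along every path,
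$$\sum p\le\sum q\le2(d+\log m).\tag{2}$$

Let $x$ be within distance $d$ of $c$. If $x$ has the minority bit at a node, then either $x_i\ne c_i$ or $q\ge1/2$. So (2) gives:

$(*)$ On every path, $x$ has the minority bit at no more than $J$ nodes.

For $a\in A$, the nodes with $a\in A_v$ form a subtree that branches only where $a$ has the minority bit. By $(*)$, it has at most $2^J$ leaves. The whole tree therefore has at most $m2^J$ leaves.

**The interpolant.** Let $\sigma$ be a real function on the projection of $A_v$ to $I_v$. We extend it to a function $f_v^\sigma$ on $\{0,1\}^{I_v}$, linearly in $\sigma$. At a leaf, $\sigma$ is a constant and is its own extension.

At any other node, write strings as $(x_i,x')$, and define data for the soft and hard children by
$$\sigma_0(x')=\sigma(1-b,x'),\qquad\sigma_1(x')=\sigma(b,x')-r\,\sigma_0(x').$$
Here $\sigma_0(x')=0$ if $\sigma(1-b,x')$ is undefined. Let $f_0,f_1$ be the extensions supplied by the two children, with $f_1=0$ if $p=0$. Put
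$$f_v^\sigma(x_i,x')=r^{[x_i=b]}f_0(x')+[x_i=b]\,f_1(x').\tag{3}$$
Substituting $x_i=1-b$ and $x_i=b$ shows that this extends $\sigma$. Moreover, $\|\sigma_0\|_\infty\le\|\sigma\|_\infty$ and $\|\sigma_1\|_\infty\le(1+r)\|\sigma\|_\infty$.

Let $f_a$ be the extension at the root of the indicator of $a$. Property 1 holds. Unwinding (3) gives one term for each leaf, namely the product of the edge labels on its path, with a coefficient of absolute value at most $2^{\log m}=m$. This product has the form (1), with $\theta_i=6\sqrt p$ on the soft edges. By (2), $\sum\theta_i^2\le15J$. This proves Property 3.

By linearity, $\sum_a|f_a(x)|$ is the maximum of $|f^\sigma_{\rm root}(x)|$ over $\|\sigma\|_\infty\le1$. We bound this quantity by induction from the leaves.

**Property 2.** Let $\beta(s)=1+\sqrt s/\lambda$. We claim that $|f_v^\sigma|\le\beta(s)$ whenever $\|\sigma\|_\infty\le1$, where $s=|A_v|$. The inductive step is immediate if $x_i\ne b$ or $p=0$. Otherwise, by (3), we need $r\beta(s)+(1+r)\beta(ps)\le\beta(s)$, or equivalently
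$$1-\frac{\beta(ps)}{\beta(s)}\ge\frac{2r}{1+r}.$$
Put $z=\lambda\sqrt p$. Since $ps\ge1$, we have $\lambda/\sqrt s\le z$. Since $p\le1/2$ and $\lambda\ge1$, we have $1-\sqrt p\ge e^{-2\sqrt p}\ge e^{-2z}$. Therefore
$$1-\frac{\beta(ps)}{\beta(s)}=\frac{1-\sqrt p}{1+\lambda/\sqrt s}\ge e^{-3z}=\sqrt r\ge\frac{2r}{1+r}.$$

**Property 4.** For large $\lambda$, every node satisfies
$$r+(1+r)p^\gamma\le1+\gamma.$$
Indeed, this is clear if $p^\gamma\le\gamma/2$. Otherwise $p>(\gamma/2)^{1/\gamma}$, and a large enough $\lambda$ makes $r\le\gamma/2$.

Let $J_v$ be the largest number of nodes at which $x$ has the minority bit, on any path down from $v$. Induction using (3) and the last inequality gives $|f_v^\sigma(x)|\le|A_v|^\gamma(1+\gamma)^{J_v}$. At the root, $J_v\le J$ by $(*)$. ∎

The filters let us remove the assumption that $A$ lies in a ball, at no loss in Property 2.

**Lemma 5.** *Let $F$ and $K$ be as in Lemma 2, let $A\subseteq F$, and let $\lambda\ge1$. There are functions $f_a$, for $a\in A$, with the following properties.*

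1. *$\sum_a|f_a(x)-[x=a]|\le K^{-2}$ for all $x\in A$.*
2. *$\sum_a|f_a(x)|\le1+\sqrt{|A|}/\lambda$ for all $x\in\{0,1\}^n$.*
3. *Each $f_a$ has cost $K^{O(\lambda^2)}$. It is also within $K^{-3}$ everywhere of a function $\tilde f_a$ of cost $K^{O(\lambda^{2/3})}$.*
4. *If $\gamma>0$ and $\lambda$ exceeds a constant depending only on $\gamma$ and $\nu$, then $\sum_a|f_a(x)|\le2K^\gamma$ for all $x\in F$.*

*The estimator for $f_a$ can be built and evaluated in time $\mathrm{poly}(n,K)$.*

*Proof.* Take $d$ from Lemma 2. For each $c\in F$, apply Lemma 4 to the strings of $A$ within distance $d$ of $c$, and call the resulting functions $f_{c,a}$. Put $f_{c,a}=0$ for all other $a\in A$. Define
$$f_a=\sum_{c\in F}\phi_c\,f_{c,a}.$$
At each $x$ this is a convex combination, so Property 2 is inherited.

Let $x\in A$. Each center within distance $d$ of $x$ has $f_{c,a}(x)=[x=a]$ for all $a$. The other centers have total weight at most $K^{-3}$, so they contribute error at most $(2+\sqrt K)K^{-3}\le K^{-2}$. This proves Property 1.

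Property 4 follows by the same split. Since $J=O(\log K)$, Lemma 4 with a small enough parameter bounds the contribution of the nearby centers by $K^\gamma$. The other centers contribute at most $1$.

Finally, $f_a$ is a combination of $K^{O(1)}$ functions $\phi_c\psi$, with coefficients of absolute value at most $K$. Each $\psi$ has the form (1) with $t=O(\log K)$. Property 3 follows from Lemma 1, and from Lemma 3 with $t$ a large enough multiple of $\log K$. Each tree has $nK^{O(1)}$ nodes, which gives the time bound. ∎

### 3.2 The Sample Bound

*Proof of Theorem 2.* Put $K=2k$, $\lambda=\max(1,10\sqrt k/\alpha)$ and $\xi=\delta/(3k)$. For every nonempty set $A$ of at most $K$ strings, apply Lemma 5 with $F=A$, and estimate each $\mathbf E_D\tilde f_a$ to within $\xi$. There are $2^{O(nk)}$ such quantities. By a union bound, one batch of $(n/\delta^2)k^{O(\lambda^{2/3})}$ samples makes all the estimates correct with probability $2/3$.

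Among the distributions that agree with every estimate to within $\xi$, choose $D'$ with the smallest $\mathrm{opt}_k$. Output the best fit $H$ to $D'$ by $k$ strings.

Let $\eta=\mathrm{opt}_k(D)$. Since $D$ is itself a candidate, $\mathrm{opt}_k(D')\le\eta$. Let $A$ consist of the $k$ most probable strings of $D$ together with those of $D'$, and let $\Delta=D-D'$. Then $\sum_{x\notin A}|\Delta(x)|\le2\eta$. For $a\in A$,
$$\Delta(a)=\sum_x\Delta(x)\tilde f_a(x)-\sum_x\Delta(x)\big(\tilde f_a(x)-[x=a]\big).$$
The first sum has absolute value at most $2\xi$. By Lemma 5, the quantity $\sum_a|\tilde f_a(x)-[x=a]|$ is at most $2K^{-2}\le1/8$ for $x\in A$. For $x\notin A$, it is at most $17/16+\sqrt{2k}/\lambda$. Summing over $a$ gives
$$\frac78\sum_{a\in A}|\Delta(a)|\le4k\xi+2\eta\left(\frac{17}{16}+\frac{\sqrt{2k}}\lambda\right).$$
Hence
$$\mathrm{TV}(H,D)\le2\eta+\frac12\sum_{a\in A}|\Delta(a)|\le\left(4+\frac{2\sqrt k}{\lambda}\right)\eta+\delta\le\left(4+\frac\alpha5\right)\eta+\delta\le\alpha\eta+\delta.\qquad∎$$

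### 3.3 Polynomial Time

To avoid trying every set $A$, we need a way to prune. For this we use nonnegative tests, whose expectations are upper bounds on probabilities.

**Lemma 6.** *Let $A$ be a set of $m\ge1$ strings, let $0<p_0\le1/2$, and put $h=\lfloor\log m/\log(1/p_0)\rfloor$. In time $\mathrm{poly}(n,m)$, one can find products $g_a$, for $a\in A$, each of energy $O(p_0^{-1}\log m)$, with the following properties.*

1. *$g_a(a)=1$.*
2. *$\sum_ag_a(x)\le\sqrt m$ for all $x$.*
3. *For every $x$ and every integer $R\ge0$, at most $\binom{R+h}h$ strings $a\in A$ within distance $R$ of $x$ have $g_a(x)\ne0$.*

*Proof.* Build a decision tree whose leaves are the strings of $A$. Each internal node splits its strings on a position $i$ where they do not all agree. Let $b$ be the minority bit and $p$ its frequency. Put $\omega=\sqrt p$ if $p<p_0$, and $\omega=1$ otherwise. Label the minority edge with $[x_i=b]$ and the majority edge with $1-\omega[x_i=b]$. Let $g_a$ be the product of the labels on the path to $a$. Then $g_a(a)=1$.

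A path has at most $\log m$ minority edges. Each majority edge shrinks the set by a factor $1-p$, so $\sum p\le\ln m$ over these edges. Since $\omega^2\le p/p_0$, the energy bound follows.

Property 2 follows by induction. At a node with $s$ strings, the sum is at most $\sqrt s$ if $x_i\ne b$. If $x_i=b$, it is at most $\sqrt{ps}+(1-\sqrt p)\sqrt s=\sqrt s$.

For Property 3, follow from the root the edges whose labels are nonzero at $x$. They branch only at nodes with $x_i=b$ and $p<p_0$. At such nodes, a path can take the minority edge at most $h$ times. Each time it takes the majority edge, its leaf disagrees with $x$ in a new position. So the leaves being counted have a prefix-free encoding by words with at most $h$ ones and at most $R$ zeros. Padding each word to exactly $h$ ones and $R$ zeros is injective. ∎

*Proof of Theorem 3.* Put $W=k/\delta\ge20$, $\epsilon=W^{-3}$, $K=W^7$ and $\eta=\mathrm{opt}_k(D)$. Let $d=O(\log K)$ be as in Lemma 2.

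Choose a constant $p_0$ so small that $\binom{2d+h}h\le W^\gamma$ for all integers $0\le h\le\log K/\log(1/p_0)$. This is possible because
$$\binom{2d+h}h\le(1+\theta)^{2d+h}\theta^{-h}\le e^{2d\theta}(2/\theta)^h$$
for every $0<\theta\le1$, and we may fix first $\theta$ and then $p_0$.

The algorithm has three phases. It makes polynomially many estimates, each for a function of polynomial cost and each from fresh samples. We may therefore assume that all of them are correct.

**Phase I: a long list.** We use branch-and-prune on prefixes. We maintain at most $8/\epsilon^2$ prefixes, including all those of probability at least $\epsilon$. Extending them by one bit gives a set $A$ of size at most $16/\epsilon^2$. Estimate each $\mathbf E\,g_a$, for the distribution of prefixes, to within $\epsilon/4$. Keep $a$ if its estimate is at least $3\epsilon/4$.

A prefix of probability at least $\epsilon$ has $\mathbf E\,g_a\ge\epsilon$, so it is kept. Every kept prefix has $\mathbf E\,g_a\ge\epsilon/2$, while $\sum_a\mathbf E\,g_a\le4/\epsilon$. So at most $8/\epsilon^2$ prefixes are kept.

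Let $F$ be the final list together with $0^n$, so that $1\le|F|\le K$. For the analysis, let $S$ consist of those of the $k$ most probable strings that lie in $F$. The mass $\tau$ outside $S$ satisfies
$$\tau\le\eta+k\epsilon=\eta+\delta/W^2.$$
The sets $F$ and $S$, and the filters $\phi_c$ for $c\in F$, stay fixed from now on.

**Phase II: a short list.** Start with $A=F$. While $|A|>\ell$, apply Lemma 6 to $A$ and put
$$G_a=g_a\sum_{c\in F:\ \mathrm{dist}(c,a)\le d}\phi_c.$$
The sum is a filter, so $G_a$ has polynomial cost. Estimate each $\mathbf E_DG_a$ to within $K^{-3}$, and delete from $A$ the string with the smallest estimate.

We bound the probability of the deleted string. Call $a$ *shadowed* if some $x\in S$ within distance $2d$ of $a$ has $g_a(x)\ne0$. By Lemma 6, at most $kW^\gamma<|A|/2$ strings are shadowed. If $a$ is not shadowed, then $G_a(x)\le K^{-3}$ for all $x\in S$, since either $g_a(x)=0$ or Lemma 2 applies. For such $a$,
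$$\mathbf E_DG_a\le K^{-3}+\sum_{x\notin S}D(x)g_a(x).$$
The last term sums to at most $\tau\sqrt{|A|}$ over all $a$. So some unshadowed string has $\mathbf E_DG_a\le K^{-3}+2\tau/\sqrt\ell$.

Since $G_a\ge0$ and $G_a(a)\ge1-K^{-3}$, every $a$ has $D(a)\le2\,\mathbf E_DG_a$. The deleted string therefore has probability at most $6K^{-3}+4\tau/\sqrt\ell$. This bound does not depend on which strings were deleted earlier. At the end of the phase,
$$\mu:=D(S\setminus A)\le K^{-2}+4k\tau/\sqrt\ell.$$
The mass outside $A$ is at most $\tau+\mu$. Since $1+4k/\sqrt\ell\le5k\le W/2$, this is at most $(1+4k/\sqrt\ell)\eta+\delta$. This proves part 1.

**Phase III: probabilities.** Run Phase II with $\ell=\lceil2kW^\gamma\rceil$. Apply Lemma 5 to $A\subseteq F$, with a constant $\lambda$ for which Property 4 gives the bound $2K^{\gamma/7}=2W^\gamma$. For $a\in A$, let $v(a)$ estimate $\mathbf E_Df_a$ to within $K^{-3}$, and put $v=0$ outside $A$.

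Use Property 1 for strings in $A$, Property 4 for strings in $S\setminus A$, and Property 2 for all other strings. This gives
$$\sum_{a\in A}|v(a)-D(a)|\le2K^{-2}+2W^\gamma\mu+(1+\sqrt\ell)\tau.$$
Adding the mass outside $A$, we get $\xi:=\|v-D\|_1=O(\sqrt k\,W^{\gamma/2}\eta+\delta)$.

Keep only the $k$ entries of $v$ that are largest in absolute value. This changes $v$ by at most $\xi+\eta$ in $\ell_1$, so the result is within $2\xi+\eta$ of $D$. Setting negative entries to zero can only reduce this distance, and normalizing at most doubles it. (If nothing remains, the same bound holds for any point mass.) The resulting $H$ has $\mathrm{TV}(H,D)\le2\xi+\eta$. Rescaling $\delta$ by a constant proves part 2. ∎

## 4 Lower Bounds on Fitting and Covering

Write $\mathbf 1_x$ for the point mass at $x$, and $e_i$ for the string whose only 1 is in position $i$. Let $\mathcal N$ be the linear map that applies the noise to a signed measure.

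The idea is as follows. Moving half of the mass from $0^n$ onto about $k$ strings $e_i$ adds only half of a 1 to an average string. The same number of 1's can be supplied by a tail of mass about $1/\sqrt k$ on strings of weight about $\sqrt k$. The noise on $k$ positions already makes the weight fluctuate by about $\sqrt k$, so these strings do not stand out. The next lemma makes the imitation exponentially accurate.

For a set $U$ of positions, let $B_{U,p}$ be the distribution whose bits in $U$ are independently 1 with probability $p$, and whose other bits are 0.

**Lemma 7.** *There is a constant $C=C(\nu)\ge1$ with the following property. For all integers $1\le T\le n_0$, there are finitely many $p_l\in[0,1]$ and real weights $w_l$ with*
$$\sum_lw_l=0,\qquad\Lambda:=\sum_l|w_l|\le C\,T^{3/2}\sqrt{n_0},$$
*such that every set $U$ of at most $n_0$ positions satisfies*
$$\Big\|\mathcal N\Big(\sum_lw_lB_{U,p_l}-\sum_{i\in U}(\mathbf 1_{e_i}-\mathbf 1_{0^n})\Big)\Big\|_1\le\Lambda2^{-T}.$$

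*Proof.* Let $\kappa=\max\big(1,\rho^2/(\nu(1-\nu))\big)$ and $P=\frac12\sqrt{T/(e\kappa n_0)}\le1$. Markov's inequality for polynomials (see [2]) states that every real polynomial $q$ of degree at most $T$ satisfies
$$|q'(0)|\le\frac{2T^2}P\max_{[0,P]}|q|.$$
By the separation theorem, the functional $q\mapsto q'(0)$ lies in $2T^2/P$ times the convex hull of the functionals $q\mapsto\pm q(p)$, for $p\in[0,P]$. (This hull is compact, since the space has finite dimension.) So there are finitely many $p_l\in[0,P]$ and weights $w_l$ with
$$\sum_lw_lp_l^j=[j=1]\quad(0\le j\le T),\qquad\Lambda\le\frac{2T^2}P=4\sqrt{e\kappa}\,T^{3/2}\sqrt{n_0}.\tag{4}$$

We compute densities with respect to $\mathcal N(\mathbf 1_{0^n})$. Under this measure, the functions $\chi_i(y)=\rho(y_i-\nu)/(\nu(1-\nu))$ are independent, with mean zero and variance at most $\kappa$. The density of $\mathcal N(B_{U,p})$ is
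$$\prod_{i\in U}(1+p\chi_i)=\sum_{j\ge0}p^jY_j,\qquad\text{where}\quad Y_j=\sum_{I\subseteq U,\ |I|=j}\ \prod_{i\in I}\chi_i.$$
The density of $\mathcal N\big(\sum_{i\in U}(\mathbf 1_{e_i}-\mathbf 1_{0^n})\big)$ is $Y_1$. By (4), the signed measure in the lemma has density
$$\sum_{j>T}\Big(\sum_lw_lp_l^j\Big)Y_j.$$
The terms of $Y_j$ are orthogonal, so for $j>T$,
$$\mathbf E|Y_j|\le\left(\binom{n_0}j\kappa^j\right)^{1/2}\le\left(\frac{e\kappa n_0}j\right)^{j/2}\le(2P)^{-j}.$$
The $\ell_1$ norm is therefore at most $\sum_{j>T}\Lambda P^j(2P)^{-j}=\Lambda2^{-T}$. ∎

*Proof of Theorem 1.* We construct many distributions, each with a different set of heavy strings, whose noisy versions are all close to that of a single distribution $Q$.

**Parameters.** Put $s=k-1$, $r=\lceil18\ell/s\rceil\ge18$ and $n_0=rs\le19\ell$. Choose disjoint sets of positions $U_1,\dots,U_r$, each of size $s$. Let $V_j$ be the uniform distribution on $\{e_i:i\in U_j\}$. Put
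$$T=\left\lfloor\left(\frac{s}{20\,C\alpha\sqrt{n_0}}\right)^{2/3}\right\rfloor.$$
If $c_0$ is small enough, then $1\le T\le n_0$ and $T=\Omega((k^2/(\alpha^2\ell))^{1/3})$. Take $p_l,w_l,\Lambda$ from Lemma 7, and put
$$\eta=\Lambda/s\le1/(20\alpha).$$

**The distributions.** Let $G$ be a uniformly random subset of $\{1,\dots,r\}$, and let $U(G)=\bigcup_{j\in G}U_j$. Put $\sigma_j(G)=1$ if $j\in G$, and $\sigma_j(G)=-1$ otherwise. Define the measures
$$R=\mathbf E_G\sum_l|w_l|\,B_{U(G),p_l},\qquad R_j=\mathbf E_G\Big[\sigma_j(G)\sum_lw_l\,B_{U(G),p_l}\Big].$$
Then $R$ has total mass $\Lambda$, each $R_j$ has total mass zero, and $|R_j|\le R$ pointwise. It follows that
$$Q=(1-\eta)\mathbf 1_{0^n}+\frac Rs,\qquad D_j=\frac12V_j+\Big(\frac12-\eta\Big)\mathbf 1_{0^n}+\frac{R-R_j}s$$
are probability distributions. In each of them the last term has mass $\eta$, and the other terms are supported on at most $k$ strings. So each has $\mathrm{opt}_k\le\eta$, and the permitted error on any of them is at most
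$$\alpha\eta+\delta\le3/20.$$

**Indistinguishability.** The expectation $\mathbf E_G\big[\sigma_j(G)\,[j'\in G]\big]$ is $1/2$ if $j'=j$, and $0$ otherwise. Hence
$$\mathbf E_G\Big[\sigma_j(G)\sum_{i\in U(G)}(\mathbf 1_{e_i}-\mathbf 1_{0^n})\Big]=\frac s2\,(V_j-\mathbf 1_{0^n}).$$
Also, $D_j-Q=\frac12(V_j-\mathbf 1_{0^n})-R_j/s$. Applying Lemma 7 to each $U(G)$ and averaging gives
$$\|\mathcal N(D_j)-\mathcal N(Q)\|_1\le\eta2^{-T}\le2^{-T}/20.$$
Suppose an algorithm uses at most $2^T$ samples. Then, for every $j$, its output distributions on $D_j$ and on $Q$ are within statistical distance $1/40$.

**Covering.** A list that is correct for $D_j$ misses mass less than $1/4$. So it contains more than half of the $s$ strings in the support of $V_j$. These supports are disjoint, so a list of size at most $\ell$ is correct for at most $2\ell/s\le r/9$ values of $j$. Hence there is a $j$ such that the output on $Q$ is correct for $D_j$ with probability at most $1/9$. On $D_j$ itself, the algorithm succeeds with probability at most $1/9+1/40<2/3$.

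**Fitting.** A distribution $H$ that is correct for $D_j$ gives mass at least $1/2-3/20>1/3$ to the support of $V_j$. Whatever its support, $H$ is therefore correct for at most $2\le r/9$ values of $j$. The same argument applies.

**Estimation.** We have $Q(0^n)\ge19/20$ and $D_1(0^n)\le1/2$. No number is within $3/20$ of both. A correct algorithm would therefore have output distributions on $Q$ and $D_1$ at statistical distance at least $1/3$, which exceeds $1/40$.

In all three cases, more than $2^T$ samples are needed. ∎
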